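# A short proof of vanishing relative error in the simulation of sums of correlated lognormals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Asmussen, Blanchet, Juneja and Rojas-Nandayapa proposed an estimator of the probability that a sum of correlated lognormals exceeds a level $b$. One of its two components divides the Gaussian covariance matrix by a factor $\psi(b)$ of order $(\log b)^{-p}$, with $p=2$ in their algorithm. We give a short, self-contained proof that the estimator has bounded and asymptotically vanishing relative error for every $p>1$. We keep their assumption that no two Gaussian components of maximal variance have correlation one. The proof bounds the likelihood ratio pointwise inside and outside a ball, and its only tail estimate is a lower bound for one normal variable. Their theorem is stated with $p>0$. For sums of at least two terms, we show that its conclusion fails for $p<1$, and we determine exactly when it holds for $p=1$.

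**Keywords:** correlated lognormals, importance sampling, variance scaling, rare-event simulation, vanishing relative error.

## 1 Introduction

We study the Monte Carlo estimation of

$$\alpha(b)=\mathbb P(S_d>b),\qquad S_d=X_1+\dots+X_d,\qquad X_i=e^{Y_i},$$

as $b\to\infty$. Here $d\ge2$ is fixed and $\mathbf Y\sim N(\boldsymbol\mu,\boldsymbol\Sigma)$ has nondegenerate components. Such probabilities describe the tail of a portfolio of correlated Black-Scholes assets.

An unbiased estimator $Z(b)$ has *bounded relative error* if $\sup_{b\ge0}\operatorname{Var}Z(b)/\alpha(b)^2<\infty$. It has *vanishing relative error* if this ratio tends to zero. It is *logarithmically efficient* if $\mathbb EZ(b)^2=O(\alpha(b)^{2-\epsilon})$ for every $\epsilon>0$. See Asmussen and Glynn (2007) for background.

Following Juneja (2007), Asmussen, Blanchet, Juneja and Rojas-Nandayapa (2011), cited below as ABJR, split $\alpha(b)$ into the tail of the largest term and a residual probability. They estimate the first part with the sampler of Adler, Blanchet and Liu (2008), and the second by sampling from $N(\boldsymbol\mu,\boldsymbol\Sigma/\psi(b))$. Their main theorem, in their Section 4, asserts bounded and vanishing relative error for the combined estimator. Its proof uses a scaled version of the tail asymptotics of Asmussen and Rojas-Nandayapa (2008), asymptotic independence of Gaussian pairs, an auxiliary Gaussian measure, and a case analysis of conditional distributions.

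The shortest treatment of the residual event that we know is that of Botev, Salomone and Mackinlay (2019), who work under the original measure and analyze a different estimator. Like ABJR, they observe that either two terms are large or the maximum is close to $b$. They handle the first alternative by a bivariate normal tail lemma, proved by quadratic programming. Kortschak and Hashorva (2013) obtain vanishing relative error for another estimator, and use the Cauchy-Schwarz inequality on the sphere to show that one term dominates the sum.

Our contribution is a proof that keeps this dichotomy but needs no Gaussian tail estimate for either alternative. Two large terms force the underlying standard normal vector out of a ball, and outside that ball the likelihood ratio is itself negligible compared with $\alpha(b)$. Inside the ball, the residual event confines some $Y_k$ to an interval of length $b^{-\delta}$, so it suffices that $Y_k$ has a bounded density. The same bound outside the ball also controls the estimator of the maximum. The tail asymptotics of the sum then follow as a corollary.

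The individual devices are familiar. Bounding the minimum of two Gaussian variables by their average is standard in the double-sum method (Piterbarg, 1996), and pointwise bounds on likelihood ratios are standard in rare-event simulation. The simplification comes from applying both on the same ball.

The statement of the theorem needs one correction. ABJR assume $\psi(b)=\Theta((\log b)^{-p})$ "for some $p>0$", and their algorithm takes $p=2$. Under their Assumption A, recalled below, Theorem 1 proves their conclusion for all $p>1$. Theorem 2 shows that the conclusion is false for $p<1$, and gives a necessary and sufficient condition for $p=1$. The result is thus proved in every case in which it is true.

Section 2 contains a deterministic lemma, and Section 3 turns it into bounds on the likelihood ratio. Section 4 completes the proof of the main theorem and derives two consequences. Section 5, on which the main proof does not depend, treats $p\le1$.

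## 2 Tail Geometry for Sums of Lognormals

Write $\sigma_i^2>0$, $\sigma_{i,j}$ and $\rho_{i,j}$ for the variances, covariances and correlations of $\mathbf Y$. Put

$$\sigma=\max_k\sigma_k,\qquad \mu=\max_{k:\,\sigma_k=\sigma}\mu_k,\qquad M_d=\max_kX_k,\qquad N=\#\{k:X_k>b\}.$$

An index $k$ is *dominant* if $(\mu_k,\sigma_k)=(\mu,\sigma)$. The following hypothesis of ABJR is in force throughout.

**Assumption A.** If $i\ne j$ and $\sigma_i=\sigma_j=\sigma$, then $\rho_{i,j}<1$.

We represent $Y_i=\mu_i+\mathbf a_i^T\boldsymbol\xi$, where $\boldsymbol\xi$ is standard normal in $\mathbb R^d$ and $\mathbf a_i^T\mathbf a_j=\boldsymbol\Sigma_{i,j}$. Let $R=|\boldsymbol\xi|$. If $\boldsymbol\Sigma$ is invertible, then $R^2=(\mathbf Y-\boldsymbol\mu)^T\boldsymbol\Sigma^{-1}(\mathbf Y-\boldsymbol\mu)$, but we do not need invertibility. The standardized levels are

$$u_k=\frac{\log b-\mu_k}{\sigma_k},\qquad u=\frac{\log b-\mu}{\sigma},$$

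and $u=\min_ku_k$ for large $b$. The letters $c$ and $C$ denote positive constants that do not depend on $b$ and may change from line to line. The symbols $O$, $o$ and $\Theta$ refer to $b\to\infty$, and we often drop the argument $b$.

The standard normal tail satisfies Mills' relation $\overline\Phi(u)\sim(2\pi)^{-1/2}u^{-1}e^{-u^2/2}$. Since $S_d\ge X_k$ for a dominant $k$, for large $b$ we have

$$\alpha\ge\overline\Phi(u)\ge c\,u^{-1}e^{-u^2/2}.\tag{1}$$

**Lemma 1.** *Fix a sufficiently small $\delta>0$ and let $B=\{R\le(1+\delta)u\}$. For all large $b$, the following hold at every point of $B$:*

*(i) $N\le1$;*

*(ii) if $S_d>b$, then $\log M_d>\log b-b^{-\delta}$ and $R^2>u^2-2$.*

*Proof.* For $i\neq j$, Assumption A gives

$$|\mathbf a_i+\mathbf a_j|^2=\sigma_i^2+\sigma_j^2+2\rho_{i,j}\sigma_i\sigma_j<4\sigma^2.$$

Take $\delta$ so small that $(1+\delta)|\mathbf a_i+\mathbf a_j|\le2(1-2\delta)\sigma$ for all $i\ne j$. On $B$, the Cauchy-Schwarz inequality yields

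$$\min(Y_i,Y_j)\le\frac{Y_i+Y_j}2\le\frac{\mu_i+\mu_j}2+\frac{|\mathbf a_i+\mathbf a_j|}2R\le(1-2\delta)\log b+C.$$

So all terms but the largest are at most $Cb^{1-2\delta}$, and $S_d-M_d\le b^{1-\delta}/2$ for large $b$. This gives (i).

If $S_d>b$, it also gives $M_d>b(1-b^{-\delta}/2)\ge b\exp(-b^{-\delta})$. For an index $k$ with $X_k=M_d$ we then have

$$R\ge\frac{Y_k-\mu_k}{\sigma_k}>u_k-\frac{b^{-\delta}}{\sigma_k}\ge u-\frac1u,$$

and squaring proves (ii). □

## 3 Pointwise Bounds for IS via Variance Scaling

Let $\psi=\psi(b)\in(0,1]$ and $\theta=1-\psi$. Under the importance sampling (IS) measure $\mathbb P_\theta$, the vector $\boldsymbol\xi$ is $N(\mathbf 0,\mathbf I/\psi)$, so that $\mathbf Y\sim N(\boldsymbol\mu,\boldsymbol\Sigma/\psi)$. The likelihood ratio is

$$L=\frac{d\mathbb P}{d\mathbb P_\theta}=\psi^{-d/2}e^{-\theta R^2/2}.$$

To give meaning to statements about all $b\ge0$, we adopt the convention that $\psi$ is bounded away from zero on bounded intervals. For example, the choice of ABJR is read as $\psi(b)=(\log\max(b,e))^{-2}$.

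The cost of scaling is measured by

$$h=u\,\psi^{-d/2}e^{\psi u^2/2}.$$

In Propositions 1–3, $b$ is large and $\psi\le1/2$. In particular, $h\ge1$.

**Proposition 1.** *We have*

$$L\le Ch\,e^{-\delta u^2/2}\,\alpha\quad\text{on }B^c,\qquad\qquad L\le Ch\,\alpha\quad\text{on }\{S_d>b\}.$$

*Proof.* By (1),

$$L=h\,u^{-1}e^{-u^2/2}\,e^{-\theta(R^2-u^2)/2}\le Ch\,\alpha\,e^{-\theta(R^2-u^2)/2}.$$

On $B^c$ we have $\theta(R^2-u^2)\ge\delta u^2$. On $B\cap\{S_d>b\}$ we have $R^2-u^2>-2$ by Lemma 1. □

## 4 Vanishing Relative Error of the Combined Estimator

Let $D=\{S_d>b\ge M_d\}$, and write $\alpha=\alpha_1+\alpha_2$ with

$$\alpha_1=\mathbb P(M_d>b),\qquad\alpha_2=\mathbb P(D).$$

The estimator of ABJR is $Z_2=Z_{2,1}+Z_{2,2}$, where the summands are independent unbiased estimators of $\alpha_1$ and $\alpha_2$. The residual estimator is $Z_{2,2}=L\,\mathbb I(D)$, sampled under $\mathbb P_\theta$.

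**Proposition 2.** $\mathbb E_\theta Z_{2,2}^2\le Ch^2b^{-\delta}\alpha^2$.

*Proof.* By Lemma 1(ii), on $D\cap B$ some $Y_k$ lies in $(\log b-b^{-\delta},\log b]$. Proposition 1 therefore gives the pointwise bound

$$Z_{2,2}^2\le Ch^2\alpha^2\Big(e^{-\delta u^2}+\sum_{k=1}^d\mathbb I\big(\log b-b^{-\delta}<Y_k\le\log b\big)\Big).$$

Under $\mathbb P_\theta$ the density of $Y_k$ is at most $1/\sigma_k$, so each indicator has mean at most $b^{-\delta}/\sigma_k$. Finally, $e^{-\delta u^2}\le b^{-\delta}$ for large $b$. □

We turn to $Z_{2,1}$. Put $\lambda=\sum_k\mathbb P(X_k>b)=\mathbb EN$. The sampler chooses an index $k$ with probability $\mathbb P(X_k>b)/\lambda$ and then draws from $\mathbb P(\,\cdot\mid X_k>b)$. The resulting law has density $N/\lambda$ with respect to $\mathbb P$. Hence the estimator

$$Z_{2,1}=\lambda/N$$

has mean $\mathbb P(N\ge1)=\alpha_1$. The first inequality below is known; see Owen, Maximov and Chertkov (2019).

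**Proposition 3.** *We have $\operatorname{Var}Z_{2,1}\le\alpha_1(\lambda-\alpha_1)$ and $0\le\lambda-\alpha_1\le Ch\,e^{-\delta u^2/2}\alpha$.*

*Proof.* Since $0\le Z_{2,1}\le\lambda$, its second moment is at most $\lambda\alpha_1$. By Lemma 1(i) and Proposition 1,

$$\lambda-\alpha_1=\mathbb E(N-1)^+\le d\,\mathbb P(B^c)=d\,\mathbb E_\theta[L;B^c]\le Ch\,e^{-\delta u^2/2}\alpha.\qquad\square$$

Adding the two variances gives the main result.

**Theorem 1.** *Suppose that Assumption A holds and that $\psi(b)=\Theta((\log b)^{-p})$ with $p>1$. More generally, it suffices that $\psi(b)\log b\to0$ and $\log(1/\psi(b))=o(\log b)$. Then the unbiased estimator $Z_2$ has bounded and vanishing relative error:*

$$\sup_{b\ge0}\frac{\operatorname{Var}Z_2(b)}{\alpha(b)^2}<\infty,\qquad\frac{\operatorname{Var}Z_2(b)}{\alpha(b)^2}=O(b^{-\delta/2})\longrightarrow0.$$

*Proof.* Propositions 2 and 3 give $\operatorname{Var}Z_2\le Ch^2b^{-\delta}\alpha^2$ for large $b$. By hypothesis,

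$$\log h=\log u+\tfrac d2\log(1/\psi)+\tfrac12\psi u^2=o(\log b),$$

which proves the second assertion. On a bounded interval $[0,b_0]$ we have $Z_{2,1}\le d$, $Z_{2,2}\le\psi^{-d/2}\le C$ and $\alpha\ge\alpha(b_0)>0$. This proves the first. □

### 4.1 Two Consequences

The theorem of Asmussen and Rojas-Nandayapa (2008) follows from the same bounds. Let $m_d$ be the number of dominant indices.

**Corollary 1.** *Under Assumption A, $\alpha\sim\alpha_1\sim\lambda\sim m_d\overline\Phi(u)$. In particular, $\alpha=\Theta(u^{-1}e^{-u^2/2})$.*

*Proof.* Take $\psi=(\log b)^{-2}$. Proposition 2 gives $\alpha_2^2\le\mathbb E_\theta Z_{2,2}^2=o(\alpha^2)$, and Proposition 3 gives $\lambda-\alpha_1=o(\alpha)$. Now apply Mills' relation to $\lambda=\sum_k\overline\Phi(u_k)$. □

We also recover Theorem 2 of ABJR, on the plain scaling estimator $Z_1=L\,\mathbb I(S_d>b)$. Given an index $k$, we may rotate coordinates so that $\boldsymbol\xi=(x,\mathbf w)\in\mathbb R\times\mathbb R^{d-1}$ and $Y_k=\mu_k+\sigma_kx$. For every Borel set $F\subset\mathbb R^d$,

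$$\mathbb E_\theta[L^2;F]=\mathbb E[L;F]=(2\pi\psi)^{-d/2}\int_Fe^{-(1+\theta)(x^2+|\mathbf w|^2)/2}\,dx\,d\mathbf w.\tag{2}$$

**Corollary 2.** *Under Assumption A, if $\psi(b)\to0$, then $\mathbb E_\theta Z_1^2=\Theta(h\alpha^2)$. If also $\log(1/\psi(b))=o((\log b)^2)$, then $Z_1$ is logarithmically efficient.*

*Proof.* Proposition 1 gives $\mathbb E_\theta Z_1^2\le Ch\alpha\,\mathbb E_\theta Z_1=Ch\alpha^2$. For the lower bound, take $k$ dominant and $F=\{u<x<u+1/u,\ |\mathbf w|\le1\}\subset\{S_d>b\}$. By (2) and Corollary 1,

$$\mathbb E_\theta Z_1^2\ge c\,\psi^{-d/2}u^{-1}e^{-(1+\theta)u^2/2}=c\,h\,u^{-2}e^{-u^2}\ge c\,h\alpha^2.$$

The additional condition gives $\log h=o(u^2)$, so $h\alpha^\epsilon\to0$ for every $\epsilon>0$. □

## 5 Slower Rates of Variance Scaling

It remains to examine $0<p\le1$. Let $K=\{k:\sigma_k=\sigma\}$, and define

$$\eta_k=\max_{j\ne k}\frac{\sigma_{j,k}}{\sigma^2}\quad(k\in K),\qquad\gamma=\min_{k\in K}\Big\{1-\eta_k+\frac{2(\mu-\mu_k)}{\sigma^2}\Big\}.$$

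Assumption A implies $\eta_k<1$, so $\gamma>0$. The powers $b^{\eta_k-1}$ that appear below also govern the second-order expansion of $\alpha$ due to Kortschak and Hashorva (2014). We do not use their result.

**Theorem 2.** *Suppose that $d\ge2$, Assumption A holds, and $\psi(b)=\Theta((\log b)^{-p})$.*

*(i) If $0<p<1$, then $\operatorname{Var}Z_2/\alpha^2\to\infty$.*

*(ii) If $p=1$, put $H(b)=u^2\psi^{-d/2}e^{\psi u^2/2}b^{-\gamma}$. Then $Z_2$ has bounded relative error if and only if $H(b)=O(1)$, and vanishing relative error if and only if $H(b)\to0$.*

*In particular, if $\psi(b)=\kappa/\log b$ for large $b$, both properties hold when $0<\kappa<2\sigma^2\gamma$, and both fail when $\kappa\ge2\sigma^2\gamma$.*

*Proof.* In both cases $\log h=o(u^2)$. By Proposition 1, Proposition 3 and Corollary 1, the quantities $\mathbb E_\theta[L^2;B^c]$, $\operatorname{Var}Z_{2,1}$ and $\alpha_2^2$ are all $o(\alpha^2)$. We claim that

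$$c\sum_{k\in K}J_k\le\mathbb E_\theta[L^2;D]\le C\sum_{k\in K}J_k+o(\alpha^2),\qquad J_k=\psi^{-d/2}b^{\eta_k-1}e^{-(1+\theta)u_k^2/2}.\tag{3}$$

Fix $k\in K$, use the coordinates of (2), and put $s=u_k-x$. Then $X_k=be^{-\sigma s}$. For $j\ne k$, the variable $Y_j$ differs from $\mu_j+\sigma_{j,k}x/\sigma$ by at most $\sigma|\mathbf w|$. Hence, for $0\le s\le1$,

$$c\,bs\le b-X_k\le C\,bs,\qquad c\,b^{\eta_k}e^{-\sigma|\mathbf w|}\le S_d-X_k\le C\,b^{\eta_k}e^{\sigma|\mathbf w|}.\tag{4}$$

For a small constant $c_0>0$ and large $b$, (4) shows that $D$ contains the set $\{0\le s\le c_0b^{\eta_k-1},\ |\mathbf w|\le1\}$. On this set $R^2\le u_k^2+1$, so (2) gives $\mathbb E_\theta[L^2;D]\ge cJ_k$. This proves the lower bound in (3).

For the upper bound, take $\delta$ small enough that $(1+\delta)\sigma_k<\sigma$ for all $k\notin K$. At each point of $D\cap B$, Lemma 1 provides an index $k$ with $\log b-b^{-\delta}<Y_k\le\log b$. Then $(1+\delta)u\ge R\ge u_k-o(1)$, which forces $k\in K$ for large $b$. In the coordinates attached to this $k$ we have $0\le s\le b^{-\delta}/\sigma$, so $x^2\ge u_k^2-2$. Moreover, $S_d>b$ and (4) imply $s\le Cb^{\eta_k-1}e^{\sigma|\mathbf w|}$. Integrating first over $x$ in (2), we find that these points contribute at most

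$$CJ_k\int_{\mathbb R^{d-1}}e^{\sigma|\mathbf w|-|\mathbf w|^2/2}\,d\mathbf w\le CJ_k.$$

This proves (3). By Corollary 1, it follows that

$$\frac{\operatorname{Var}Z_2}{\alpha^2}=\Theta\Big(u^2e^{u^2}\sum_{k\in K}J_k\Big)+o(1).\tag{5}$$

A dominant index contributes $u^2\psi^{-d/2}e^{\psi u^2/2}b^{\eta_k-1}$ to (5). If $p<1$, then $\psi u^2/\log b\to\infty$, and (i) follows.

If $p=1$, then $\psi\log b=O(1)$. Since $u_k=u+(\mu-\mu_k)/\sigma$ for $k\in K$,

$$\frac{(1+\theta)u_k^2}{2}=u^2-\frac{\psi u^2}2+\frac{2(\mu-\mu_k)}{\sigma^2}\log b+O(1).$$

Thus (5) equals $\Theta(H)+o(1)$. Bounded values of $b$ are handled as in Theorem 1, which proves (ii). Finally, $\psi=\kappa/\log b$ gives

$$H=\Theta\big((\log b)^{2+d/2}\,b^{\kappa/(2\sigma^2)-\gamma}\big).\qquad\square$$

**Remark 1.** The discrepancy with the range $p>0$ in ABJR comes from their Lemma 2, whose bound omits the factor $e^{\psi u^2/2}$. This factor is bounded when $p\ge2$, so the omission does not affect the algorithm they propose.
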